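# Flow-shop scheduling with a conflict graph on a fixed number of machines: an approximation scheme for bounded exchange number, and two dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In flow-shop scheduling with a conflict graph $G$, adjacent jobs may never be processed at the same time. Minimizing the makespan is APX-hard already on two machines. We introduce a graph parameter, the *exchange number* $\tau_m(G)$. For any fixed number $m$ of machines and any fixed $\varepsilon>0$, we compute a $(1+\varepsilon)$-approximate schedule deterministically in time $2^{\mathrm{poly}(\tau_m(G))}|I|^{O(m)}$, where $|I|$ is the input size. The parameter is bounded for disjoint unions of any number of cliques, for interval graphs, and whenever each job needs a bounded number of exclusive resources.

We derive two dichotomies for every fixed $m\ge2$. First, unless P = NP, a graph class has the property that unions of any fixed number of its induced subgraphs admit an approximation scheme if and only if its semi-ladders have bounded order. Second, on a hereditary class, the optimal makespan can be estimated to any fixed precision from a constant number of conflict queries if and only if $\tau_m$ is bounded.

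**Keywords:** flow-shop scheduling, conflict graph, approximation scheme, semi-ladder, dichotomy.

## 1 Introduction

In the classical scheduling models, two jobs interfere only when they compete for a machine. In the $m$-machine flow-shop $Fm\mid\mid C_{\max}$, each job $J_j$ is processed without preemption on $M_1,\dots,M_m$ in this order, for $p_{1j},\dots,p_{mj}$ time units, and the makespan $C_{\max}$ is to be minimized. Johnson's algorithm solves the case $m=2$ [14], and the case $m=3$ is strongly NP-hard [10]. Hall gave a polynomial-time approximation scheme (PTAS) for every fixed $m$ [11]. Such schemes also exist for open-shops [18] and for job-shops with boundedly many operations per job [13].

Jobs may also compete for staff or tools [3]. Pairwise competition is described by a *conflict graph* $G=(V,E)$ on the jobs, in which adjacent jobs may not run simultaneously. The resulting problem is $Fm\mid G=(V,E),p_{ij}\mid C_{\max}$. In an example from [4], patients go through $m$ medical tests and need their own doctor at each one, so $G$ is a disjoint union of cliques, one per doctor. On identical machines, scheduling with conflicts is APX-hard for $m=2$ [7], while disjoint cliques admit a PTAS for fixed $m$ [5, 6].

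Tellache and Boudhar proved several cases of the two-machine flow-shop problem NP-hard [20]. Cai et al. [4] gave a $4/3$-approximation for unit jobs, and a $3/2$-approximation for arbitrary jobs when $G$ is the union of two disjoint cliques. They asked for an improvement of the latter. Recently, Tellache and Azerine solved the unit-time two-machine job-shop with any number of disjoint cliques [19].

A bounded number of cliques can be modelled as additional machines, so a PTAS for two cliques can be obtained from the work of Jansen and Porkolab on multiprocessor job-shops [12]. That device fails when the number of cliques grows, as in the medical example. The underlying question is which conflict graphs leave Hall's theorem intact.

In this paper we study that question for arbitrary processing times and any fixed $m\ge2$.

- In Section 2 we give a $(1+\varepsilon)$-approximation algorithm that is correct on every conflict graph, and runs in polynomial time when the exchange number $\tau_m(G)$ is bounded. It also handles open-shops, identical machines, and job-shops with at most $m$ operations per job.
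- In Section 3 we determine, assuming P $\neq$ NP, exactly which graph classes can replace the cliques in "a union of boundedly many cliques" while keeping a PTAS. They are the classes without large semi-ladders, a notion that Fabiański et al. [8] used for domination problems.
- In Section 4 we prove, with no complexity assumption, that bounded $\tau_m$ characterizes the hereditary classes on which constantly many conflict queries suffice to estimate the optimum.

Section 5 contains concluding remarks.

The outer layer of our scheme, which enumerates the order of the big jobs and solves a linear program for the small ones, follows [11, 12, 13, 18]. Pipelining batches is familiar from fluid scheduling [2]. The new part is the rounding. The small jobs can have arbitrarily many different neighbourhoods and lengths on arbitrarily many scales, so we do not group them into types. We guide the rounding by regularized dual prices instead. The exchange number is an ordered variant of the rainbow independent set parameters of Aharoni et al. [1].

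Throughout, $C^*_{\max}$ is the optimal makespan, and a job skips a machine on which its processing time is zero. In our inapproximability and query lower bounds every job has one nonzero operation. The zeros can be replaced there by tiny positive values, since the added operations can be placed at the two ends of the schedule.

## 2 Approximating $Fm\mid G=(V,E),p_{ij}\mid C_{\max}$

We start with some terminology. Consider pairwise disjoint ordered $k$-element sets, called *rows*. A *transversal* is a set formed by taking, for each position $c=1,\dots,k$, the $c$-th entry of some row, using $k$ different rows.

The *exchange number* $\tau_m(G)$ is the least $t\ge m$ such that, for every $k\le m$, any $t$ pairwise disjoint ordered independent $k$-sets of $G$ have an independent transversal. It is at most $m+|V|$. For example, $\tau_2(G)\le t$ says that among any $t$ disjoint nonadjacent pairs $(a_i,b_i)$, some $a_i$ is nonadjacent to some $b_j$ with $j\ne i$.

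We work in a slightly more general setting. A *system* consists of $n$ jobs and a family $\mathcal F$ of *allowed* sets of operations. Each job is a sequence of at most $m$ operations, and operation $o$ has length $p_o>0$. The family $\mathcal F$ is closed under subsets and contains all singletons. An allowed set has at most $m$ operations, no two from the same job. A schedule processes each job's operations in order and without preemption, and the set of running operations must always be allowed.

The family is *$t$-exchangeable* if the following holds for every allowed $B$: whenever $S_1,\dots,S_t$ are rows of equal size, disjoint from $B$, with all $B\cup S_i$ allowed, some transversal $S$ has $B\cup S$ allowed. This property survives deleting operations. For allowed $B$, it also passes to the family of sets $S$ disjoint from $B$ with $B\cup S\in\mathcal F$.

In a flow-shop or job-shop, a set is allowed if its operations use distinct machines and belong to distinct nonconflicting jobs. An open-shop has the same allowed sets, but each operation is its own job of the system. On identical machines, the allowed sets are the independent sets of size at most $m$.

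**Lemma 2.1.** *In each of these models, with at most $m$ operations per job, the family is $m^{m+2}\tau_m(G)$-exchangeable.*

*Proof.* Take that many rows. A row shares an original job with at most $m(m-1)$ other rows, so we can greedily keep a $1/m^2$ fraction of the rows with no shared jobs. In a shop, at least $\tau_m(G)$ of these use the same sequence of machines. Their jobs have an independent transversal. The corresponding operations use the same machines as a single row (on identical machines, equally many), and each is compatible with every operation of $B$. So they form an allowed set together with $B$. ∎

For the rest of this section the family is $t$-exchangeable with $t\ge2$, and $1/\varepsilon\ge10$ is an integer. We write $\mathrm{poly}(t)$ for a quantity at most $t^{c}$, where $c$ depends only on $m$ and $\varepsilon$.

### 2.1 Prices for the operations

For a nonnegative vector $w$ indexed by operations, write
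$$|w|=\sum_o w_o,\qquad w(S)=\sum_{o\in S}w_o,\qquad w[S]=\prod_{o\in S}w_o .$$
If $|w|\le1$, then, summing over sets $A$ of operations,
$$\sum_{|A|=k}w[A]\le\frac1{k!}\qquad\text{and}\qquad\sum_A w[A]\le e. \tag{1}$$
The time needed to process the amounts $w$ with preemption, ignoring the order within jobs, is
$$\lambda(w)=\min\Big\{\sum_{S\in\mathcal F}x_S:\ x\ge0,\ \sum_{S\ni o}x_S\ge w_o\ \ \forall o\Big\}
=\max\big\{w\cdot y:\ y\ge0,\ y(S)\le1\ \ \forall S\in\mathcal F\big\}.$$
The function $\lambda$ is monotone and homogeneous, and $\lambda(w)\le|w|$. Since $\mathcal F$ is closed under subsets, some optimal $x$ meets all covering constraints with equality.

For a parameter $0<\theta\le1/10$, put
$$\alpha=\frac{\theta}{m^2(2m/\theta+1)^m},\qquad \gamma=\frac12\Big(\frac{\alpha}{mt}\Big)^m,\qquad K=\frac4{\gamma\theta^2}.$$
Call $w$ *fine* if $|w|\le1$ and all $w_o\le\alpha/(mt^2)$. The next lemma is our only direct use of exchangeability. It says that prices violating few dual constraints cannot be worth much more than $\lambda(w)$.

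**Lemma 2.2.** *Let $w$ be fine and let $0\le y_o\le2$ for all $o$. If*
$$\sum\{w[S]:S\in\mathcal F,\ y(S)>1+\theta\}<\gamma,$$
*then $w\cdot y\le\lambda(w)+4\theta$.*

*Proof.* Take an optimal $x$ that covers $w$ exactly, so $w\cdot y=\sum_Sx_Sy(S)$. Call $S$ *expensive* if $y(S)>1+2\theta$. If the expensive sets have total $x$-value at most $\theta/m$, then
$$w\cdot y\le(1+2\theta)\lambda(w)+2\theta\le\lambda(w)+4\theta.$$

Suppose otherwise. Order each expensive set arbitrarily, and classify it by its size and by the value $\lfloor my_o/\theta\rfloor$ in each position. There are at most $m(2m/\theta+1)^m$ classes. So some class, consisting of $k$-sets, has total $x$-value at least $\alpha$.

Draw $t$ rows independently from this class, with probabilities proportional to $x$. An operation $o$ lies in a given row with probability at most $w_o/\alpha$. Two given rows therefore meet with probability at most $1/t^2$. With probability at least $1/2$ all rows are disjoint, and then they have an allowed transversal. Hence one fixed assignment of distinct rows to the positions yields an allowed $k$-set with probability at least $1/(2t^m)$.

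The entries of this assignment are independent, so it yields any particular $k$-set $S$ with probability at most $k!\,w[S]/\alpha^k\le(m/\alpha)^mw[S]$. Within the class, prices in the same position differ by less than $\theta/m$, so every such $S$ has $y(S)>1+\theta$. The sum in the statement is thus at least $(\alpha/m)^m/(2t^m)=\gamma$, a contradiction. ∎

Now discard the operations with $w_o=0$. For $y\ge0$ define
$$\mathrm{pen}(y)=K\sum_{S\in\mathcal F}w[S]\,(y(S)-1)_+^2,\qquad
f_w(y)=\sum_ow_o(y_o-\theta y_o^2)-\mathrm{pen}(y),$$
where $a_+=\max\{a,0\}$. The function $f_w$ is strongly concave. We call its maximizer $y$ the *prices* of $w$, and put $\Phi(w)=f_w(y)\ge f_w(0)=0$. For every $z\ge0$,
$$\Phi(w)\ge f_w(z)+\theta\sum_ow_o(z_o-y_o)^2. \tag{2}$$
Finding the prices is a convex quadratic program with one auxiliary variable per allowed set, so it can be done exactly in polynomial time [15]. From the prices define
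$$v_S=(y(S)-1)_+,\qquad x_S=2Kw[S]v_S,\qquad d_o=\sum_{S\ni o}x_S .$$

**Lemma 2.3.** *If $w$ is fine, then:*

1. *$y_o\le2$ and $d_o\ge(1-4\theta)w_o$ for all $o$, and $d_o\le w_o$ whenever $y_o>0$;*
2. *$x_S\le4mKw[S]$ for all $S$;*
3. *both $\sum_Sx_S$ and $\Phi(w)$ are at most $\lambda(w)+4\theta$;*
4. *$\mathrm{pen}(y)\le5\theta$.*

*Proof.* The partial derivative of $f_w$ in coordinate $o$ is $w_o(1-2\theta y_o)-d_o$. It is nonpositive, and it is zero if $y_o>0$. In the latter case
$$2Kw_o(y_o-1)\le x_{\{o\}}\le d_o\le w_o,$$
so $y_o\le2$. This gives (1) and (2) of the lemma.

Since $f_w(y)\ge0$, we have $\mathrm{pen}(y)\le w\cdot y\le2$. The sets with $v_S>\theta$ therefore satisfy $\sum w[S]\le2/(K\theta^2)<\gamma$, and Lemma 2.2 gives $w\cdot y\le\lambda(w)+4\theta$. Part 3 follows from $\Phi(w)\le w\cdot y$ and
$$\sum_Sx_S\le\sum_Sx_Sy(S)=\sum_oy_od_o\le w\cdot y.$$

An optimal dual solution for $\lambda(w)$ has entries at most $1$ and no penalty, so $\Phi(w)\ge\lambda(w)-\theta$. Hence $\mathrm{pen}(y)\le w\cdot y-\Phi(w)\le5\theta$. ∎

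### 2.2 Random sets of small jobs

The solution $x$ of Lemma 2.3 is spread over many sets. This lets it survive random sampling.

**Lemma 2.4.** *There is $\Lambda_1=\mathrm{poly}(t)$ with the following property. Let $W$ be a random nonnegative vector with mean $w$, whose restrictions to different jobs are $2m$-wise independent. Suppose its total on each job is always at most $\sigma$. Then*
$$\mathbb E\big(\lambda(W)-\lambda(w)\big)_+\le\varepsilon|w|+\Lambda_1\sigma .$$

*Proof.* Let $\theta=\varepsilon/10$ and $\Lambda_1=\max\{mt^2/\alpha,(16mK/\theta)^2\}$. The case $w=0$ is trivial, so scale to $|w|=1$. If $\sigma>1/\Lambda_1$, the claim follows from $\lambda(W)\le|W|$. Otherwise $w$ is fine.

We first show that every sum $D=\sum_{A\in\mathcal F}a_AW[A]$ with coefficients in $[0,4mK]$ has variance at most $\theta^2$. Two of its terms are uncorrelated unless they involve a common job. Let $U_j$ be the total of $W$ on job $j$, so that $\sum_j\mathbb EU_j=1$ and $\sum_j\mathbb EU_j^2\le\sigma$. Grouping pairs of terms by their job sets $Y,Y'$ gives
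$$\operatorname{Var}D\le(4mK)^2\sum_{Y\cap Y'\ne\emptyset}\ \prod_{j\in Y\cap Y'}\mathbb EU_j^2\prod_{j\in Y\triangle Y'}\mathbb EU_j
\le(4mK)^2(e^\sigma-1)e^2\le(16mK)^2\sigma\le\theta^2 .$$

Take $x$ from Lemma 2.3 and put $X_S=x_SW[S]/w[S]$. The sum $\sum_SX_S$ has mean $\sum_Sx_S\le\lambda(w)+4\theta$ and variance at most $\theta^2$. Thus
$$\mathbb E\Big(\sum_SX_S-\lambda(w)\Big)_+\le5\theta.$$

The solution $X$ covers operation $o$ to the extent $W_oD_o$, where
$$D_o=\sum_{S\ni o}\frac{x_S}{w[S]}W[S\setminus\{o\}],\qquad \mathbb ED_o=\frac{d_o}{w_o}\ge1-4\theta .$$
The variable $D_o$ does not involve the job of $o$, and each term of $W_o(D_o-\mathbb ED_o)^2$ involves fewer than $2m$ jobs. Hence $\mathbb E[W_o(D_o-\mathbb ED_o)^2]\le w_o\theta^2$. The Cauchy–Schwarz inequality gives $\mathbb E[W_o|D_o-\mathbb ED_o|]\le\theta w_o$.

The uncovered amount $\sum_oW_o(1-D_o)_+$ therefore has mean at most $5\theta$. Covering it by singletons gives a total expected excess of at most $10\theta=\varepsilon$. ∎

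### 2.3 Removing the preemptions

Let $R$ be a set of operations from distinct jobs, each of length at most $\sigma$, and let $p_R$ be its vector of lengths. We schedule $R$ without preemption in time close to $\lambda(p_R)$. Set
$$\zeta=\frac{\varepsilon}{48m},\qquad\theta=\frac{\varepsilon\zeta}{40m^2},\qquad\beta=\frac{\varepsilon}{96m^3K},\qquad\kappa=\frac1{4m}\min\Big\{\beta,\frac\theta{6mK}\Big\},$$
and $\Lambda_2=\max\{mt^2/\alpha,\ 8/(\varepsilon\kappa)\}=\mathrm{poly}(t)$. Here $\alpha$ and $K$ correspond to this $\theta$.

The algorithm builds the schedule from short blocks. The pruning and greedy extension in Steps 3 and 4 are the standard way to find a tight path in a dense hypergraph; see, for example, [17].

> **Algorithm A**$(R)$
>
> **Step 1.** Scale so that $p(R)=1$. If $\sigma>1/\Lambda_2$, go to Step 5.
>
> **Step 2.** Let $w$ be the vector of lengths of the unscheduled operations. If $|w|<\varepsilon/2$, go to Step 5. Compute the prices $y$ of $w$, and the numbers $c_o=K\sum_{S\ni o}w[S\setminus\{o\}]v_S^2$. Call $o$ *good* if $y_o>0$ and $c_o\le\zeta$.
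>
> **Step 3.** Let $\mathcal H_k$ consist of the allowed $k$-sets $S$ of good operations with $y(S)\ge1$. Choose $k$ with $\sum_{S\in\mathcal H_k}w[S]\ge\beta$; if there is none, go to Step 5. The *link* of a $(k-1)$-set $A$ is $\{o:A\cup\{o\}\in\mathcal H_k\}$. While some $A$ has a nonempty link of total length less than $\beta$, delete from $\mathcal H_k$ all sets containing $A$.
>
> **Step 4.** Open a new block by starting all operations of some set in $\mathcal H_k$. Whenever an operation ends before time $\kappa$ of the block, replace it by an unstarted operation in the link of the other $k-1$. Handle simultaneous replacements one after another. When all operations of the block have ended, return to Step 2.
>
> **Step 5.** Process the remaining operations one at a time.

**Theorem 2.5.** *Algorithm A runs in polynomial time. For a $t$-exchangeable family, it schedules $R$ within time $\lambda(p_R)+\varepsilon\,p(R)+\Lambda_2\sigma$.*

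*Proof.* There are at most $|R|$ rounds, each taking polynomial time. We may assume $p(R)=1$ and $\sigma\le1/\Lambda_2$. Then every vector $w$ in Step 2 is fine.

*Step 3 finds a suitable $k$.* By Lemma 2.3,
$$\sum_Sx_S\ge\frac{(1-4\theta)|w|}{m}\ge\frac{\varepsilon}{4m},\qquad \sum_ow_oc_o\le m\cdot\mathrm{pen}(y)\le5m\theta.$$
Operations of positive price have $d_o\le w_o$. So the sets containing an operation with $y_o>0$ and $c_o>\zeta$ have total $x$-value at most $5m\theta/\zeta=\varepsilon/(8m)$. In every other set with $x_S>0$, the operations of positive price form a member of some $\mathcal H_k$. By (1) and Lemma 2.3(2),
$$\frac\varepsilon{8m}\le4mK\cdot e\sum_{k=1}^m\sum_{S\in\mathcal H_k}w[S].$$
Hence some inner sum is at least $\beta$.

*Step 4 does not get stuck.* A deletion caused by $A$ lowers $\sum_{S\in\mathcal H_k}w[S]$ by less than $\beta w[A]$, and each $A$ causes at most one deletion. By (1), $\mathcal H_k$ remains nonempty. The set $Q$ of operations started in the block always satisfies
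$$w(Q)\le m(\kappa+\sigma)\le2m\kappa<\beta.$$
So every nonempty link contains an unstarted operation.

The block lasts at most $\kappa+\sigma\le(1+\varepsilon/8)\kappa$. During its first $\kappa$ time units the running set lies in $\mathcal H_k$, and therefore
$$\sum_{o\in Q}w_oy_o\ge\kappa. \tag{3}$$

*Each block lowers $\Phi$ by almost $\kappa$.* Let $w'$ be $w$ with $Q$ removed. Let $z$ equal $y$ on $Q$ and the prices of $w'$ elsewhere, and put $\Gamma=\sum_ow_o(z_o-y_o)^2$. Then
$$f_w(z)=\Phi(w')+\sum_{o\in Q}w_o(y_o-\theta y_o^2)-K\sum_{S\cap Q\ne\emptyset}w[S](z(S)-1)_+^2 .$$
For each allowed $S$,
$$(z(S)-1)_+^2\le2v_S^2+2m\sum_{o\in S\setminus Q}(z_o-y_o)^2.$$
For a fixed $o\notin Q$, the sets that contain $o$ and meet $Q$ have $\sum w[S]\le e\,w_o\,w(Q)$, by (1). So the subtracted penalty is at most
$$2\sum_{o\in Q}w_oc_o+6mK\,w(Q)\,\Gamma\le2\zeta\,w(Q)+\theta\Gamma .$$
The term $\theta\Gamma$ cancels against the last term of (2). Together with (3), this gives
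$$\Phi(w)-\Phi(w')\ge\kappa-(4\theta+2\zeta)w(Q)\ge(1-\varepsilon/8)\kappa .$$

The potential starts at no more than $\lambda(p_R)+4\theta$ and stays nonnegative. The schedule therefore has length at most
$$\frac{1+\varepsilon/8}{1-\varepsilon/8}\big(\lambda(p_R)+4\theta\big)+\frac\varepsilon2\le\lambda(p_R)+\varepsilon .\qquad∎$$

### 2.4 The approximation scheme

Let $P_j$ be the total length of job $j$, and scale so that $\sum_jP_j=1$. Then $1/m\le C^*_{\max}\le1$. Put $\Lambda=\max\{\Lambda_1,\Lambda_2\}$ and $N=m/\varepsilon$. Choose $\rho$ with $1/\rho=\mathrm{poly}(t)$ and
$$\rho\le\frac{\varepsilon}{6m(N+m)\Lambda}. \tag{4}$$
For some $h\in\{0,\dots,1/\varepsilon-1\}$, the jobs with $P_j\in(\rho^{h+1},\rho^h]$ have total length at most $\varepsilon$. Call them *medium*, and put $\delta=\rho^h$ and $\sigma=\rho\delta$. A job and its operations are *big* if $P_j>\delta$, and *small* if $P_j\le\sigma$.

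An *outline* is a sequence $B_1,\dots,B_L$ of allowed, possibly empty, sets of big operations, with $L\le3m/\delta$. Each big operation must occupy a nonempty run of consecutive sets, and the runs of a job's operations must follow the job's order. There are at most $(3m/\delta)^{3m/\delta}$ outlines. We call the indices $\ell=1,\dots,L$ *phases*.

Fix an outline. Let $\mathcal F_\ell$ consist of the sets $S$ of small operations with $S\cup B_\ell\in\mathcal F$. This is a $t$-exchangeable family on the operations it covers; let $\lambda_\ell$ be its function $\lambda$. A *route* $\varphi$ of a small job maps its operations to phases in nondecreasing order, so that $\{o\}\in\mathcal F_{\varphi(o)}$ for each operation $o$.

Consider the following program in nonnegative variables. Here $T_\ell$ is the length of phase $\ell$, and $u_{j\bot}$ is the fraction of job $j$ postponed to the end.
$$\begin{aligned}
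\text{minimize}\quad&\sum_\ell T_\ell+\sum_{j\text{ small}}P_ju_{j\bot}\\
\text{subject to}\quad&u_{j\bot}+\sum_\varphi u_{j\varphi}=1&&\text{for every small job }j,\\
&w^\ell_o=p_o\sum_{\varphi:\varphi(o)=\ell}u_{j\varphi}&&\text{for every phase }\ell\text{ and operation }o\text{ of a small job }j,\\
&\lambda_\ell(w^\ell)\le T_\ell&&\text{for every phase }\ell,\\
&\sum_{\ell:\,o\in B_\ell}T_\ell\ge p_o&&\text{for every big operation }o.
\end{aligned}\tag{5}$$
Writing out the covering variables of each $\lambda_\ell$ makes this a linear program. Let $Z$ be its least value over all outlines.

**Lemma 2.6.** *$Z\le C^*_{\max}+\varepsilon$, whether or not the family is $t$-exchangeable.*

*Proof.* Cut an optimal schedule at the starts and ends of the big operations. This gives an outline, with phase lengths summing to $C^*_{\max}$. At most $mL$ small jobs have an operation running across a cut. Postponing them costs at most $mL\sigma\le3m^2\rho\le\varepsilon$. The schedule gives a route to every other small job, and its running sets show that $\lambda_\ell(w^\ell)\le T_\ell$. ∎

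> **Algorithm B**$(t)$
>
> **Step 1.** Solve (5) for every outline, and keep a solution of value $Z$.
>
> **Step 2.** Take the least prime $q\ge\max\{n,NL^m/\varepsilon\}$. Each small job $j$ picks a route $\varphi$ and a *batch* $b\in\{1,\dots,N\}$ with probability $\lfloor qu_{j\varphi}/N\rfloor/q$, and is postponed otherwise. Its choice is determined by the value at $j$ of one common, uniformly random polynomial of degree less than $2m$ over $\mathbb F_q$.
>
> **Step 3.** Give each phase $N+m-1$ consecutive *slots*. If a job picked $(\varphi,b)$, put its $i$-th operation $o$ in slot $b+i-1$ of phase $\varphi(o)$. Schedule each slot of phase $\ell$ by Algorithm A with the family $\mathcal F_\ell$. Extend the phase to length $T_\ell$ if it is shorter.
>
> **Step 4.** Start each big operation at the beginning of its first phase. After the last phase, process the medium and postponed jobs one at a time.
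>
> **Step 5.** Carry out Steps 2–4 for all $q^{2m}$ polynomials, and return the best schedule.

**Lemma 2.7.** *Algorithm B always returns a feasible schedule. If the family is $t$-exchangeable, its makespan is at most $Z+7\varepsilon$.*

*Proof.* Each big operation ends within its run of phases. So the running set in phase $\ell$ is contained in $B_\ell\cup S$ for some $S\in\mathcal F_\ell$. The outline respects the order within big jobs, and successive operations of a small job go to strictly later slots. Hence the schedule is feasible.

For a random polynomial, the choices in Step 2 are $2m$-wise independent. Let $W$ be the vector of lengths of the operations put in a given slot of phase $\ell$. Then $\mathbb EW\le w^\ell/N$, so $\lambda_\ell(\mathbb EW)\le T_\ell/N$. Call $(\text{slot length}-T_\ell/N)_+$ the *excess* of the slot. By Lemma 2.4 and Theorem 2.5, its mean is at most $2\varepsilon|\mathbb EW|+2\Lambda\sigma$. By (4), the expected total excess is at most
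$$2\varepsilon+2\Lambda\sigma L(N+m)\le3\varepsilon.$$

Phase $\ell$ lasts at most $(1+\varepsilon)T_\ell$ plus the excess of its slots. Rounding in Step 2 raises each postponement probability by at most $NL^m/q\le\varepsilon$, and the medium jobs take at most $\varepsilon$. Since $Z\le2$, the expected makespan is at most $(1+\varepsilon)Z+5\varepsilon\le Z+7\varepsilon$. The best polynomial does at least as well. ∎

**Theorem 2.8.** *For every $m\ge2$ and $\varepsilon>0$, the problem $Fm\mid G=(V,E),p_{ij}\mid C_{\max}$ admits a deterministic $(1+\varepsilon)$-approximation algorithm with running time*
$$2^{\tau_m(G)^{c}}\,|I|^{O(m)},$$
*where $c$ depends only on $m$ and $\varepsilon$. The algorithm does not need to know $\tau_m(G)$. The same holds for open-shops, identical machines, and job-shops with at most $m$ operations per job.*

*Proof.* Run Algorithm B for $t=2,3,\dots$ until the makespan is at most $Z+7\varepsilon$. By Lemmas 2.1 and 2.7, this happens no later than $t=m^{m+2}\tau_m(G)$. Whenever it happens, Lemma 2.6 bounds the makespan by
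$$C^*_{\max}+8\varepsilon\le(1+8m\varepsilon)C^*_{\max}.$$
Rescaling $\varepsilon$ gives the stated ratio.

There are $2^{\mathrm{poly}(t)}$ outlines and at most $(mn+1)^m$ allowed sets. Each linear program, and the search over all polynomials, takes $\mathrm{poly}(t)|I|^{O(m)}$ time. ∎

## 3 Approximating $Fm\mid G=G_1\cup\dots\cup G_r,\ p_{ij}\mid C_{\max}$

Conflicts may have several causes, each contributing its own graph. For a graph class $\mathcal C$, let $\mathcal C^{r}$ consist of the graphs $G$ whose edge set is the union of the edge sets of $r$ graphs $G_1,\dots,G_r$. Each $G_g$ has its vertices in $V(G)$ and is isomorphic to an induced subgraph of a member of $\mathcal C$. The two-clique problem of [4] arises when $\mathcal C$ is the class of complete graphs and $r=2$.

A *semi-ladder of order $s$* consists of distinct vertices $a_1,\dots,a_s,b_1,\dots,b_s$ such that $a_ib_i$ is a non-edge for every $i$, and $a_ib_j$ is an edge whenever $i<j$. The Ramsey arguments in this section adapt those of [8, Lemmas 2 and 4].

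### 3.1 Graphs with bounded exchange number

**Lemma 3.1.** *Let $G$ be the union of a spanning subgraph $G_0$ with $\tau_m(G_0)\le t$ and subgraphs $G_1,\dots,G_r$ having no semi-ladder of order $s$. Then $\tau_m(G)$ is bounded by a function of $m,r,s,t$.*

*Proof.* Consider many numbered rows, each an independent $k$-set of $G$. Give a pair of rows $i<j$ a colour $(g,c,c')$, with $g\ge1$ and $c\ne c'$, if $G_g$ joins entry $c$ of row $i$ to entry $c'$ of row $j$. If no such triple exists, use colour $0$. By Ramsey's theorem, some $\max\{t,s+2\}$ rows are monochromatic.

Suppose their colour is $(g,c,c')$. Omit the first and last of these rows. The entries $c$ and $c'$ of the others all lie in $G_g$ and form a semi-ladder of order at least $s$, which is impossible.

So the colour is $0$, and no transversal of these rows contains an edge of $G_1,\dots,G_r$. One of the transversals is also independent in $G_0$. ∎

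**Corollary 3.2.** *For fixed $m$, $r$ and $d$, all problems in Theorem 2.8 admit a PTAS when $G$ is the union of at most one interval graph and at most $r$ graphs of the following kinds:*

1. *disjoint unions of any number of cliques;*
2. *graphs in which each job needs at most $d$ of arbitrarily many exclusive resources, and two jobs conflict when they need a common one;*
3. *graphs with no $K_{d,d}$ subgraph.*

*The decomposition need not be given.*

*Proof.* The first kind has no semi-ladder of order $3$, since the path $a_2b_3a_1b_2$ would put $a_2$ and $b_2$ in one clique. The third kind has none of order $2d$. For the second kind we use Frankl's theorem [9]: if sets $A_i,A'_i$ of size at most $d$, for $i=1,\dots,s$, satisfy $A_i\cap A'_i=\emptyset$ and $A_i\cap A'_j\ne\emptyset$ for $i<j$, then $s\le\binom{2d}d$.

An interval graph, with isolated vertices added to make it spanning, has $\tau_m\le m\cdot m!$. Indeed, among that many rows, some $m$ have their positions in the same left-to-right order. Treat the positions in that order. For each, take the interval that ends first among the unused rows. The next chosen interval starts after the preceding interval of its own row ends, and hence after the last chosen one ends. So the transversal is independent.

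Now apply Lemma 3.1 and Theorem 2.8. ∎

### 3.2 The dichotomy

For hardness we need instances in which each job can overlap only boundedly many others. The following lemma is a bounded-degree relative of the APX-hardness result of Even et al. [7].

We use Petrank's theorem [16] on three-dimensional matching. There are constants $b$ and $\varepsilon_0>0$ for which the following is NP-hard. Given triples in $X_1\times X_2\times X_3$, where $|X_i|=q$ and every element lies in between $1$ and $b$ triples, distinguish whether there are $q$ disjoint triples or at most $(1-\varepsilon_0)q$.

**Lemma 3.3.** *Let $\varepsilon_1=\varepsilon_0/(4b+8)$. It is NP-hard to approximate the two-machine problem within a factor below $1+\varepsilon_1$. This holds even when each job uses only one machine, and the bipartite graph $H$ of nonconflicting pairs on different machines has maximum degree at most $b+2$.*

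*Proof.* Let $e_x$ be the number of triples containing $x\in X_1$. Create these jobs:

- on $M_1$, a job of length $2$ for each triple, and two *guards* of length $2$ for each $x\in X_1$;
- on $M_2$, a job $x$ of length $2e_x$ for each $x\in X_1$, a unit job for each element of $X_2\cup X_3$, and a unit *partner* for each guard.

In $H$, join each triple to its three elements, and each guard to its partner and to its $x$. Both machines have load $C=2\sum_xe_x+4q\le(2b+4)q$.

Suppose there are $q$ disjoint triples. For each $x$, let $M_1$ process a guard, the $e_x-1$ unchosen triples containing $x$, and the other guard. Meanwhile $M_2$ processes the first partner, $x$, and the second partner. Run each chosen triple alongside its two unit jobs. The makespan is $C$.

Conversely, take any schedule. Rounding all start times down preserves feasibility, so assume they are integers, and let the makespan be $C+\Delta$. Each machine is idle for $\Delta$ time units, so at most $2\Delta$ jobs ever run alone. Thus for at least $q-2\Delta$ elements $x$, none of $x$, its guards, their partners and its triples ever runs alone.

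Fix such an $x$. Each guard shares one time unit with its partner and the other with $x$. The guards therefore cover the first and last units of $x$. The time between them is filled by exactly $e_x-1$ triples containing $x$. The remaining triple must overlap both of its unit jobs. These remaining triples are disjoint for different $x$.

If at most $(1-\varepsilon_0)q$ triples are disjoint, it follows that $\Delta\ge\varepsilon_0q/2\ge\varepsilon_1C$. ∎

**Theorem 3.4.** *There are absolute constants $r_0$ and $\varepsilon_1>0$ such that the following holds for every graph class $\mathcal C$ and every fixed $m\ge2$.*

1. *If the semi-ladders in $\mathcal C$ have bounded order, then $Fm\mid G\in\mathcal C^r,p_{ij}\mid C_{\max}$ admits a PTAS for every fixed $r$.*
2. *Otherwise, for every $r\ge r_0$, it is NP-hard to approximate within a factor below $1+\varepsilon_1$.*

*Proof.* Part 1 follows from Lemma 3.1, with $G_0$ edgeless, and Theorem 2.8.

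For part 2, colour each pair $i<j$ of a semi-ladder by the adjacency of the three pairs $a_jb_i$, $a_ia_j$ and $b_ib_j$. By Ramsey's theorem, one of the eight colours occurs on monochromatic semi-ladders of every order. Fix this colour. For each $s$ it determines an explicit graph $F_s$ on $2s$ vertices that is an induced subgraph of a member of $\mathcal C$. In the union of $F_s$ and its copy with the index order reversed, $a_i$ is adjacent to $b_j$ exactly when $i\ne j$.

Take an instance from Lemma 3.3, and put $D=b+2$. Greedily partition each side of $H$ into $D^2$ classes, so that no two jobs in a class have a common neighbour. Between a class $A$ on $M_1$ and a class $A'$ on $M_2$, the edges of $H$ form a matching.

Identify the jobs of $A$ with distinct vertices $a_i$, and those of $A'$ with distinct vertices $b_j$, so that two indices coincide exactly for matched jobs. Restrict the two copies of $F_s$ to these vertices. Their union joins a job of $A$ to a job of $A'$ exactly when $H$ does not.

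Doing this for all pairs of classes uses $r_0=2D^4$ graphs and gives precisely the required conflicts between the two machines. Conflicts between jobs on the same machine have no effect. Machines $M_3,\dots,M_m$ are skipped. ∎

**Remark 3.5.** Since $\tau_m(G)\le m+|V|$, Lemma 3.3 shows that the running time in Theorem 2.8 cannot be made polynomial in $\tau_m(G)$ for all $\varepsilon$, unless P = NP.

## 4 Estimating $C^*_{\max}$ from few conflict queries

We now consider algorithms that know the processing times but learn $G$ only by asking whether two given jobs conflict. An *$\varepsilon$-estimate* is a number that, with probability at least $2/3$, lies within $\varepsilon C^*_{\max}$ of $C^*_{\max}$. A class is *hereditary* if it is closed under induced subgraphs.

**Theorem 4.1.** *Fix $m\ge2$ and a hereditary class $\mathcal C$, and consider $Fm\mid G\in\mathcal C,p_{ij}\mid C_{\max}$.*

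1. *If $\tau_m\le\tau$ on $\mathcal C$, then for every fixed $\varepsilon>0$ an $\varepsilon$-estimate can be computed with $\mathrm{poly}(\tau)$ queries, regardless of the number $n$ of jobs.*
2. *If $\tau_m$ is unbounded on $\mathcal C$, then a $\frac1{2m}$-estimate requires $\Omega(\sqrt n)$ queries for infinitely many $n$.*

*Proof.* For part 1, use the notation of Section 2.4 with $t=m^{m+2}\tau$. Lemmas 2.6 and 2.7 give
$$C^*_{\max}-7\varepsilon\le Z\le C^*_{\max}+\varepsilon.$$
Sample each small job independently with probability $P_j/\sigma$. Put $\xi_j=\sigma/P_j$ for sampled jobs and $\xi_j=0$ for the others. For an outline $\mathcal B$, let $Z_{\mathcal B}(\xi)$ be the value of (5) with right-hand side $\xi_j$ in its first constraint. We output $\widehat Z=\min_{\mathcal B}Z_{\mathcal B}(\xi)$.

This number depends only on the conflicts among the big and sampled jobs. With probability at least $9/10$, at most $10/\sigma$ jobs are sampled, and then $\mathrm{poly}(\tau)$ queries suffice. Otherwise we give up.

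*The estimate is not too large.* Take a solution of value $Z$ and multiply the variables of each job $j$ by $\xi_j$. The vectors $w^\ell$ become random vectors $W^\ell$ with mean $w^\ell$ and total at most $\sigma$ on each job. Increasing $T_\ell$ by $(\lambda_\ell(W^\ell)-\lambda_\ell(w^\ell))_+$ restores feasibility. By Lemma 2.4, the expected total increase is at most $\varepsilon+L\Lambda\sigma\le2\varepsilon$.

The postponement cost keeps its mean and has variance at most $\sigma\le\varepsilon^2$. Hence $\mathbb E(\widehat Z-Z)_+\le3\varepsilon$, and $\widehat Z\le Z+30\varepsilon$ with probability at least $9/10$.

*The estimate is not too small.* Each function $Z_{\mathcal B}$ is convex and nondecreasing. It grows at rate at most $P_j$ in coordinate $j$, because the additional amount can be postponed. So it has a subgradient $g$ at the all-ones vector with $0\le g_j\le P_j$, and
$$Z_{\mathcal B}(\xi)\ge Z+\sum_jg_j(\xi_j-1).$$
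The variables $g_j\xi_j$ are independent, lie in $[0,\sigma]$, and have total mean at most $1$. The Chernoff bound and a union bound over the outlines give
$$\Pr[\widehat Z<Z-\varepsilon]\le\exp\left(\frac1\delta\Big(3m\ln\frac{3m}\delta-\frac{\varepsilon^2}{2\rho}\Big)\right).$$
Since $\rho^{1/\varepsilon}\le\delta\le1$, this is at most $1/10$ once $\rho$ is small enough in terms of $m$ and $\varepsilon$. Condition (4) allows such a choice.

Thus $|\widehat Z-C^*_{\max}|\le31\varepsilon\le31m\varepsilon C^*_{\max}$ with probability at least $7/10$. Rescaling $\varepsilon$ proves part 1.

For part 2, there is a $k$ with $2\le k\le m$ such that members of $\mathcal C$ contain arbitrarily many disjoint ordered independent $k$-sets with no independent transversal. By Ramsey's theorem, we may assume that for rows $i<i'$ the adjacency of their entries $c$ and $c'$ depends only on $(c,c')$.

Take $n=kq$ such rows and divide them into $q$ consecutive groups of $k$. For each group $g$ and position $c$, create a job $(g,c)$ with a single unit operation on $M_c$. We define two conflict graphs on these jobs, both in $\mathcal C$.

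- In the first, $(g,c)$ is entry $c$ of the first row of group $g$. The optimum is $q$.
- In the second, $(g,c)$ is entry $c$ of the $c$-th row of group $g$. Any $k$ jobs running together would form an independent transversal, so the optimum is at least $kq/(k-1)\ge mq/(m-1)$.

A $\frac1{2m}$-estimate distinguishes the two instances. However, the graphs differ only on pairs of jobs in the same group.

Permute the names of the jobs on each machine independently at random. An algorithm making $s<q/4$ queries touches at most $2s$ jobs. Even given the groups of all previously touched jobs, a new job shares a group with one of them with probability at most $2s/(q-2s)$. Until that happens, the executions on the two instances are identical. They therefore differ with probability $O(s^2/q)$, which forces $s=\Omega(\sqrt n)$. ∎

## 5 Concluding remarks

For a fixed number of machines, we extended Hall's approximation scheme to all conflict graphs of bounded exchange number. This covers the medical example of [4] with any number of doctors. It also yields a complete PTAS classification for bounded unions from a graph class, assuming P $\ne$ NP, and an unconditional classification of constant-query estimation on hereditary classes.

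Our results do not classify the single classes ($r=1$) that admit a PTAS. Bounded exchange number is not necessary there: complements of perfect matchings have unbounded $\tau_2$, yet their instances split into separate two-job problems. Cographs are a natural next case. It would also be useful to reduce the exponent $c$ in Theorem 2.8, which is far too large for practice, and to determine the least possible $r_0$ in Theorem 3.4.
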